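# Mixture Density Estimation via a Telescoping Inequality in Hilbert Space

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of Sriperumbudur's risk bounds for the $k$-component mixture that is closest to a sample in kernel distance. The existing arguments combine a bound on an expected norm, McDiarmid's inequality and a random choice of mixture components. Here both the approximation error and the estimation error come from one deterministic inequality, proved by expanding a square and telescoping. The only concentration tool is the scalar Hoeffding lemma, whose proof is included. The theorem is recovered under its original hypotheses and with no loss in the constants. The same inequality also handles a greedy estimator.**

## I. Introduction

In mixture density estimation, one observes an i.i.d. sample $S:=\{X_j\}_{j=1}^n$ from an unknown density $f$ and fits a convex combination of densities from a family $\mathcal C:=\{\phi_\theta:\theta\in\Theta\subset\mathbb R^d\}$. All densities are with respect to a $\sigma$-finite measure $\mu$ on $\mathcal X$, and $\phi_\theta(x)$ is understood to be jointly measurable. The $k$-component mixtures and the continuous mixtures are

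$$\mathcal G_k:=\Big\{\sum_{j=1}^k\lambda_j\phi_{\theta_j}:\lambda_j\ge0,\ \sum_{j=1}^k\lambda_j=1,\ \theta_j\in\Theta\Big\},\qquad \mathcal G:=\Big\{\int_\Theta\phi_\theta\,d\pi(\theta):\pi\in M_+^1(\Theta)\Big\},$$

where $M_+^1(\Theta)$ denotes the probability measures on $\Theta$. In particular, $\mathcal G_k\subset\mathcal G$.

Li and Barron [1] and Rakhlin et al. [2] bounded the Kullback-Leibler risk of such fits under boundedness and complexity conditions on $\mathcal C$. Sriperumbudur [3] worked instead with the distance between embeddings in a reproducing kernel Hilbert space (RKHS), a criterion also used by Song et al. [4]. His main result [3, Theorem 3] needs no such conditions. It says that the minimum distance estimator over $\mathcal G_k$ does as well as any element of $\mathcal G$, up to $O_f(n^{-1/2})+O(k^{-1/2})$.

The proof in [3] uses McDiarmid's inequality [5], symmetrization, a Rademacher average and a random draw of components. The simplest proof that we can assemble from the literature replaces symmetrization by a variance computation [6, Proposition A.1], as in the theory of minimum kernel distance estimators [7], [8]. That proof still bounds the expected norm of the sampling error, invokes McDiarmid's inequality to concentrate the norm around its expectation, and uses Maurey's sampling argument [9] for the approximation error.

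We avoid these three steps by bounding the norm, for every sequence of vectors, by a constant plus a sum of linear terms. For the approximation error, we choose components that make each term nonpositive. For the estimation error, each term is a bounded scalar minus its conditional mean.

The device is borrowed from online learning. The vectors $u_j$ in Lemma 2 are, up to sign, the minimax strategy of Abernethy et al. [10] for linear losses on a ball. Rakhlin and Sridharan [11] derived martingale tail bounds from regret inequalities of this kind. Mirrokni et al. [12] used regret inequalities for sparse convex approximation, whose Euclidean case goes back to Novikoff's analysis of the perceptron [13]. Our contribution is to show that one such inequality proves the whole theorem of [3], with its constants. Section II proves the inequality and Section III deduces the theorem.

## II. RKHS Embedding and a Telescoping Inequality

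As in [3], $K$ is a continuous positive definite kernel on a separable topological space $\mathcal X$, whose Borel sets are measurable, and $C:=\sup_x\sqrt{K(x,x)}$ is finite. We assume $C>0$, since otherwise all distances below vanish. The RKHS of $K$ is denoted by $\mathcal H$.¹ The reproducing property gives

$$|h(x)|=|\langle h,K(\cdot,x)\rangle|\le C\|h\|,\qquad h\in\mathcal H,\ x\in\mathcal X.\tag{1}$$

*Definition 1 (Embedding and kernel distance):* The embedding of a probability measure $\mathbb P$ is the element $m_{\mathbb P}=\int K(\cdot,x)\,d\mathbb P(x)$ of $\mathcal H$ determined by

$$\langle h,m_{\mathbb P}\rangle=\int_{\mathcal X}h\,d\mathbb P,\qquad h\in\mathcal H.$$

The kernel distance is $\gamma_K(\mathbb P,\mathbb Q):=\|m_{\mathbb P}-m_{\mathbb Q}\|$.

By (1) and the Riesz representation theorem, $m_{\mathbb P}$ exists and $\|m_{\mathbb P}\|\le C$. We identify a density with its measure and $S$ with its empirical measure, so that $m_S=\frac1n\sum_jK(\cdot,X_j)$.

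*Lemma 2:* Let $v,v_1,\dots,v_N\in\mathcal H$ have norm at most $C$. Then

$$\Big\|\frac1N\sum_{j=1}^Nv_j-v\Big\|\le\frac{2C}{\sqrt N}+\frac1N\sum_{j=1}^N\langle u_j,v_j-v\rangle,\tag{2}$$

where $\|u_j\|\le1$ and, for fixed $C$, $N$ and $v$, the vector $u_j$ is a continuous function of $v_1,\dots,v_{j-1}$ alone.

*Proof:* Define

$$s_j:=\sum_{i\le j}(v_i-v),\qquad R_j:=\sqrt{\|s_j\|^2+4C^2(N-j)},\qquad u_j:=\frac{s_{j-1}}{R_{j-1}}.$$

For $1\le j\le N$ we have $R_{j-1}>\|s_{j-1}\|$, so $u_j$ has the stated properties. Moreover,

$$2R_{j-1}(R_j-R_{j-1})\le R_j^2-R_{j-1}^2\le2\langle s_{j-1},v_j-v\rangle.$$

The first inequality is $(R_j-R_{j-1})^2\ge0$, and the second follows by expanding $\|s_j\|^2$ and using $\|v_j-v\|\le2C$. Divide by $2NR_{j-1}$ and sum over $j$. Since $R_0=2C\sqrt N$ and $R_N=\|s_N\|$, this gives (2). ∎

¹ The map $x\mapsto K(\cdot,x)$ is continuous, because $\|K(\cdot,x)-K(\cdot,y)\|^2=K(x,x)-2K(x,y)+K(y,y)$. Hence $\mathcal H$, the closed span of its image, is separable, and continuous functions of $K(\cdot,X_1),\dots,K(\cdot,X_n)$ are measurable. The topological assumptions serve only to ensure measurability.

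## III. Bounds for Mixture Density Estimation

The estimator of [3] is

$$g_{\rm emp}\in\arg\min_{g\in\mathcal G_k}\gamma_K(S,g).$$

As there, we take the minimum to be attained. For an approximate minimizer, its optimization error is simply added to the upper bounds below.

*Theorem 3:* Let $K$ be as in Section II, let $0<\delta<1$, and put

$$\Gamma:=\inf_{g\in\mathcal G}\gamma_K(f,g),\qquad\varepsilon:=\frac{2C}{\sqrt n}+\sqrt{\frac{2C^2}{n}\log\frac1\delta}.$$

With probability at least $1-\delta$, the following hold simultaneously for all $k\ge1$:

$$\gamma_K(f,g_{\rm emp})-\Gamma\le2\varepsilon+\frac{2C}{\sqrt k},\tag{3}$$

$$-\varepsilon\le\gamma_K(S,g_{\rm emp})-\Gamma\le\varepsilon+\frac{2C}{\sqrt k}.\tag{4}$$

Here (4) is exactly [3, eq. (7)], and (3) is [3, eq. (6)] with $\log(2/\delta)$ lowered to $\log(1/\delta)$.

*Proof: Approximation error.* Let $g=\int\phi_\theta\,d\pi(\theta)\in\mathcal G$. For any $h\in\mathcal H$, Fubini's theorem shows that $\langle h,m_g\rangle=\int hg\,d\mu$ is the $\pi$-average of $\langle h,m_{\phi_\theta}\rangle=\int h\phi_\theta\,d\mu$. Therefore

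$$\langle h,m_{\phi_\theta}-m_g\rangle\le0\quad\text{for some }\theta\in\Theta.\tag{5}$$

Apply Lemma 2 with $N=k$, $v=m_g$ and $v_j=m_{\phi_{\theta_j}}$, choosing each $\theta_j$ in turn by (5) with $h=u_j$. This is possible because $u_j$ depends only on the earlier choices. Every inner product in (2) is then nonpositive, so $g_k:=\frac1k\sum_j\phi_{\theta_j}\in\mathcal G_k$ satisfies

$$\gamma_K(g,g_k)\le\frac{2C}{\sqrt k}.\tag{6}$$

*Estimation error.* Lemma 2 with $N=n$, $v=m_f$ and $v_j=K(\cdot,X_j)$ gives

$$\gamma_K(S,f)\le\frac{2C}{\sqrt n}+\frac Mn,\qquad M:=\sum_{j=1}^n\Big(u_j(X_j)-\int u_jf\,d\mu\Big).$$

If $Y$ is a real random variable with $|Y|\le C$, then $L(t):=\log\mathbb Ee^{tY}$ satisfies $L(0)=0$, $L'(0)=\mathbb EY$ and $L''(t)\le\mathbb E[Y^2e^{tY}]/\mathbb Ee^{tY}\le C^2$. Hence $\mathbb Ee^{t(Y-\mathbb EY)}\le e^{C^2t^2/2}$, which is Hoeffding's lemma [14].

Given $X_1,\dots,X_{j-1}$, the function $u_j$ is fixed, and it is bounded by $C$ by (1). We may therefore integrate out $X_n,\dots,X_1$ in turn, as in [14], [15], taking $Y=u_j(X_j)$. This yields $\mathbb Ee^{tM}\le e^{nC^2t^2/2}$. With $r:=C\sqrt{2n\log(1/\delta)}$ and $t:=r/(nC^2)$, Markov's inequality gives $\Pr(M>r)\le e^{-r^2/(2nC^2)}=\delta$. So, with probability at least $1-\delta$,

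$$\gamma_K(S,f)\le\varepsilon.\tag{7}$$

*Combining the two.* Suppose (7) holds. For any $k$ and any $g\in\mathcal G$, the minimality of $g_{\rm emp}$, the triangle inequality and (6) give

$$\gamma_K(S,g_{\rm emp})\le\gamma_K(S,g_k)\le\varepsilon+\gamma_K(f,g)+\frac{2C}{\sqrt k}.\tag{8}$$

Take the infimum over $g$. Using $g_{\rm emp}\in\mathcal G$ and (7) once more, we obtain

$$\Gamma\le\gamma_K(f,g_{\rm emp})\le\gamma_K(S,g_{\rm emp})+\varepsilon\le\Gamma+2\varepsilon+\frac{2C}{\sqrt k}.$$

This chain contains (3) and both sides of (4). ∎

The proof is now complete, and none of the following remarks is needed for it.

*Remark 4 (The deviation bound):* Any proof of the theorem must establish (7), since it is the case $\mathcal C=\{f\}$, $k\to\infty$ of (4). To obtain its constant, it matters that Hoeffding's lemma uses the bound $C$ on the uncentered variable $u_j(X_j)$. The centered vectors $K(\cdot,X_j)-m_f$ are bounded only by $2C$, so applying the vector tail bound [11, eq. (4)] to them would double the second term of $\varepsilon$.

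*Remark 5 (Constants):* The variance computation of [6] gives $C/\sqrt N$ where [3] has $2C/\sqrt N$. One use of the Cauchy-Schwarz inequality does the same in Lemma 2. Redefine $R_j^2:=\|s_j\|^2+C^2(N-j)$, and at step $j$ put

$$y:=s_{j-1}-v,\qquad b^2:=C^2(N-j+1),\qquad\rho:=\sqrt{\|y\|^2+b^2},\qquad u_j:=y/\rho.$$

Since $s_j=y+v_j$, we have $R_j^2\le\rho^2+2\langle y,v_j\rangle$. Hence

$$\rho R_j\le\tfrac12(\rho^2+R_j^2)\le\langle y,s_{j-1}\rangle+b^2+\langle y,v_j-v\rangle\le\rho R_{j-1}+\langle y,v_j-v\rangle,$$

where the last step is the Cauchy-Schwarz inequality for $(y,b)$ and $(s_{j-1},b)$ in $\mathcal H\oplus\mathbb R$. Dividing by $N\rho$ and summing gives (2) with $C/\sqrt N$. Thus Theorem 3 also holds with $2C/\sqrt n$ and $2C/\sqrt k$ halved.

*Remark 6 (A greedy estimator):* Bounds for a greedy procedure were left as future work in [3]. Lemma 2 provides them for the mixture form of kernel herding [16], [17]. For $j=1,2,\dots$, choose

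$$\theta_j\in\arg\min_{\theta\in\Theta}\Big\langle\sum_{i<j}(m_{\phi_{\theta_i}}-m_S),\,m_{\phi_\theta}\Big\rangle,$$

assuming the minima are attained, and let $g_{\rm gre}:=\frac1k\sum_{j\le k}\phi_{\theta_j}$. In the proof of Lemma 2, take $N=k$, $v=m_S$ and $v_j=m_{\phi_{\theta_j}}$. Then $u_j$ is a positive multiple of the sum displayed above. By (5), for every $g\in\mathcal G$,

$$\langle u_j,v_j-v\rangle\le\langle u_j,m_g-m_S\rangle\le\gamma_K(S,g).$$

On the event (7), inequality (2) therefore bounds $\gamma_K(S,g_{\rm gre})$ by the right side of (8). Consequently (3) and (4) hold with $g_{\rm gre}$ in place of $g_{\rm emp}$.

## IV. Conclusion & Discussion

We have proved the theorem of [3] by applying one telescoping inequality twice. The usual proof of McDiarmid's inequality already contains the Hoeffding-Markov computation used above. It also needs a Doob decomposition of a nonlinear function of the sample and a bound on the conditional ranges of the increments, after which the expected norm must still be estimated. Lemma 2 replaces all of this additional work with one line of algebra. It also makes the approximation step deterministic, which is why the argument extends to a greedy estimator.
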